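\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst,cite}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ih}{\mathcal I_h}
\newcommand{\ou}{\overline u}
\newcommand{\oy}{\overline y}
\newcommand{\op}{\overline p}

\begin{document}
\title{\bf A short proof of the error estimate for stable generalized finite elements in parabolic interface control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhao and Hou discretized a parabolic problem with control on an interface by stable generalized finite elements, the backward Euler scheme and variational discretization. They bounded the $L^2$ errors of the control, state and adjoint state by $O(h^{3/2}+\Delta t^{3/4})$. We give a short proof of this bound for a convex plane domain with an interior $C^2$ interface, quasi-uniform meshes fitted to the outer boundary, square integrable data and a piecewise $H^2$ initial state in $H_0^1$. The proof uses one parabolic error estimate, for the backward equation with an $L^2$ source. It needs neither a separate error analysis of the state equation nor higher regularity of the optimal state and control. The required approximation property of the enriched space is also proved, with no pointwise bound on gradients at the interface.

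\medskip
\noindent{\bf Key words:} interface control, parabolic equation, stable generalized finite elements, a priori error estimate
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}} J(y,u)=\frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Gamma u^2\,ds\,dt,
\end{equation}
where $\alpha>0$ and the state $y$ is determined by
\begin{equation}\label{pde}
\left\{\begin{array}{ll}
y_t-\nabla\cdot(\beta\nabla y)=f &\text{in }(\Omega\setminus\Gamma)\times(0,T),\\
{[y]_\Gamma=0},\quad [\beta\partial_{\mathbf n}y]_\Gamma=g+u &\text{on }\Gamma\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The domain $\Omega\subset\mathbb R^2$ is bounded and convex. The simple closed $C^2$ curve $\Gamma\subset\Omega$ splits it into an inner part $\Omega^-$ and an outer part $\Omega^+$, on which $\beta$ takes the constant values $\beta^\pm>0$. The unit normal $\mathbf n$ points out of $\Omega^-$, and $[v]_\Gamma$ is the inner trace of $v$ minus the outer one. The set
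$$U_{ad}=\{u\in L^2(\Gamma\times(0,T)):\ u_a\le u\le u_b\ \text{a.e.}\}$$
is assumed nonempty. Throughout, $f$, $g$ and $y_d$ are square integrable, and $y_0\in H_0^1(\Omega)$ is of class $H^2$ in each of $\Omega^\pm$.

The stable generalized finite element method (SGFEM) \cite{BB,BBK,ZZL} resolves the kink of a solution along $\Gamma$ on a mesh that ignores $\Gamma$. Zhang, Zhao and Hou \cite{ZZH} combined it with the backward Euler scheme and Hinze's variational discretization \cite{Hinze}. Their main result \cite[Theorem 4.3]{ZZH} bounds the $L^2$ errors of the control, state and adjoint state by
\begin{equation}\label{rate}
C(\Delta t^{3/4}+h^{3/2}+\Delta t^{1/2}h^{1/2}+\Delta t^{1/4}h).
\end{equation}
By Young's inequality, this is equivalent to $C(h^{3/2}+\Delta t^{3/4})$. Their proof, the only one known to us, begins with a projection estimate quoted from \cite{ZZL}, which involves $\|\nabla w\|_{L^\infty(\Gamma)}$. This norm of the optimal state and adjoint state is controlled by a bootstrap with maximal $L^q$ regularity, and it must also be finite for $y_0$. There follow duality estimates for the state and the adjoint equation, energy and trace estimates, a comparison with an auxiliary discrete state, and a discrete Gronwall argument.

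Our aim is to reach \eqref{rate} more directly, under the assumptions above and for the quasi-uniform meshes of Section 3.1. The main point is to estimate the error of the backward equation \emph{as an operator on $L^2$}. Such an estimate may be applied with the state error itself as the source. One addition of the optimality conditions then bounds the state and control errors together. The bootstrap, the error analysis of the state equation, the auxiliary discrete state and the Gronwall argument all drop out. The operator estimate requires a projection bound free of $\|\nabla w\|_{L^\infty(\Gamma)}$. We prove one by choosing each enrichment coefficient through interpolation at three points. Beyond textbook material, the only result we import is piecewise $H^2$ regularity for the elliptic interface problem.

Several ingredients come from earlier work. Testing a parabolic error equation with the discrete elliptic solution operator is the technique of Bramble, Schatz, Thom\'ee and Wahlbin \cite{BSTW}; see also \cite[Chapter 2]{Thomee}. For standard elements the resulting $L^2$ bound is well known \cite{MV,LV}. The passage from this bound to the energy norm and then to $\Gamma$ is a condensed form of \cite[Theorems 4.1 and 4.2]{ZZH}. Transposition is a usual tool in parabolic boundary control \cite{GHZ,LGX}, and the two variational inequalities are added as in \cite{Hinze}. The approximation lemma follows the partition of unity argument of \cite{MB,BB}. Its comparison of the kink with a multiple of the distance function is also familiar; see, e.g., \cite[Section 4]{ZSDL}, where the multiplier is found by Taylor expansion.

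Section 2 sets up the optimality system. Section 3 describes the scheme and proves its approximation and stability properties. Section 4 contains the error analysis, ending with the main result, Theorem \ref{main}. The scheme is that of \cite{ZZH}, to which we refer for numerical examples.

\section{Optimality system}

Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The $L^2$ inner products over $\Omega$, $\Gamma$, $Q$, $\Sigma$ are written $(\cdot,\cdot)$, $\langle\cdot,\cdot\rangle_\Gamma$, $(\cdot,\cdot)_Q$, $\langle\cdot,\cdot\rangle_\Sigma$, and the norms carry the same subscripts. The norm and seminorm of $H^m(E)$ are $\|\cdot\|_{m,E}$ and $|\cdot|_{m,E}$. Let
\begin{gather*}
V=H_0^1(\Omega),\qquad a(v,w)=\int_\Omega\beta\nabla v\cdot\nabla w\,dx,\qquad \|v\|_a=a(v,v)^{1/2},\\
X=\{w\in H^1(\Omega):w|_{\Omega^\pm}\in H^2(\Omega^\pm)\},\qquad \|w\|_X=\|w\|_{2,\Omega^+}+\|w\|_{2,\Omega^-}.
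\end{gather*}
Constants $C$ never depend on $h$, on $\Delta t$, or on how $\Gamma$ cuts the mesh. Extending $\mathbf n$ to a $C^1$ field and applying the divergence theorem to $v^2\mathbf n$ in $\Omega^-$ gives, with Poincar\'e's inequality, the trace inequality
\begin{equation}\label{trace}
\|v\|_\Gamma^2\le C\|v\|\,\|v\|_a\qquad\forall v\in V.
\end{equation}

Let $A$ be the positive self-adjoint operator in $L^2(\Omega)$ associated with $a$ on $V$, so that $(Aw,v)=a(w,v)$ for $w\in D(A)$ and $v\in V$. We use the classical regularity result
\begin{equation}\label{reg}
D(A)\subset X,\qquad \|w\|_X\le C\|Aw\|.
\end{equation}
For a convex polygon, see \cite[Section 2]{CZ}. For any other convex $\Omega$, take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\overline{\Omega^-}$. Then apply the polygonal case to $\zeta w$ in a large square, and the $H^2$ regularity of the Laplacian on convex domains \cite[Theorem 3.2.1.2]{Grisvard} to $(1-\zeta)w$.

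For $\psi\in L^2(Q)$, denote by $z=\Lambda\psi$ the solution of the backward problem
\begin{equation}\label{back}
-z_t+Az=\psi,\qquad z(T)=0.
\end{equation}
Expansion in eigenfunctions of $A$ shows that $z\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))$. Squaring \eqref{back} and integrating gives
\begin{equation}\label{stab}
\|z_t\|_Q^2+\|Az\|_Q^2+\|z(0)\|_a^2=\|\psi\|_Q^2.
\end{equation}

For $u\in L^2(\Sigma)$, the state $y(u)\in L^2(0,T;V)\cap H^1(0,T;V')$ is the unique solution (see \cite[Chapter III]{Lions}) of
\begin{equation}\label{state}
(y_t,v)+a(y,v)=(f,v)+\langle g+u,v\rangle_\Gamma\quad\forall v\in V,\qquad y(0)=y_0,
\end{equation}
where the first term is a duality pairing. We collect all the data in the functional
$$\ell_u(v)=(f,v)_Q+\langle g+u,v\rangle_\Sigma-\int_0^Ta(y_0,v)\,dt,\qquad v\in L^2(0,T;V).$$

\begin{lem}
For $u\in L^2(\Sigma)$, $\psi\in L^2(Q)$ and $v\in L^2(0,T;V)$,
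\begin{gather}
(y(u)-y_0,\psi)_Q=\ell_u(\Lambda\psi),\label{transp}\\
|\ell_u(v)|\le C\big(\|f\|_Q+\|g+u\|_\Sigma+\|y_0\|_X\big)\big(\|v\|_Q+\|v\|_\Sigma\big).\label{ell}
\end{gather}
\end{lem}

\begin{proof}
Let $w=y(u)-y_0$ and $z=\Lambda\psi$. By \eqref{state}, $\int_0^T[(w_t,z)+a(w,z)]\,dt=\ell_u(z)$. Since $w(0)=z(T)=0$, integration by parts in time turns the left side into $(w,\psi)_Q$. The bound \eqref{ell} follows from Green's formula
$$a(y_0,v)=\langle[\beta\partial_{\mathbf n}y_0]_\Gamma,v\rangle_\Gamma-\int_{\Omega^+\cup\,\Omega^-}\beta\,\Delta y_0\,v\,dx$$
and the trace theorem for $\nabla y_0$ in $\Omega^\pm$.
\end{proof}

The functional $u\mapsto J(y(u),u)$ is continuous and strongly convex, so it has a unique minimizer $\ou$ in the closed convex set $U_{ad}$. By \eqref{transp}, its gradient at $u$ is $\alpha u+\Lambda(y(u)-y_d)|_\Sigma$. The optimality system is therefore
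\begin{equation}\label{opt}
\oy=y(\ou),\qquad \op=\Lambda(\oy-y_d),\qquad \langle\alpha\ou+\op,v-\ou\rangle_\Sigma\ge0\quad\forall v\in U_{ad}.
\end{equation}

\section{Discretization of the control problem}

\subsection{The stable generalized finite element space}

Consider a shape-regular, quasi-uniform family of triangulations $\mathcal T_h$, where $h$ is the largest element diameter. If $\Omega$ is a polygon, the triangles fill $\Omega_h=\Omega$. To include curved boundaries, we also allow them to fill a polygon $\Omega_h\subset\Omega$ with boundary nodes on $\partial\Omega$, provided $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\partial\Omega$.

Let $\phi_i$ be the piecewise linear nodal basis functions, $\omega_i$ their supports, and $\Ih$ the nodal interpolation operator. Node $i$ is \emph{enriched} if $\omega_i$ meets $\Gamma$. Let $d$ be the signed distance to $\Gamma$, positive in $\Omega^+$; it is $C^2$ near $\Gamma$ \cite{KP}. With $\chi$ the indicator function of $\Omega^+$, the one-sided distance function of \cite{ZZL} is $\tilde D=\chi d$. The SGFEM spaces are
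$$\mathbb S_h=\operatorname{span}\{\phi_i\}+\operatorname{span}\{\phi_i(\tilde D-\Ih\tilde D):\ i\text{ enriched}\},\qquad V_h=\mathbb S_h\cap H_0^1(\Omega_h).$$
After extension by zero, $V_h\subset V$. Let $R_h:V\to V_h$ be the $a$-orthogonal projection.

\begin{lem}\label{ritz}
For all $w\in X\cap V$,
$$\|w-R_hw\|+h\|w-R_hw\|_a\le Ch^2\|w\|_X.$$
\end{lem}

\begin{proof}
We first construct $v_h\in V_h$ with $\|w-v_h\|_a\le Ch\|w\|_X$. We may assume that $h$ is small, since otherwise $v_h=0$ will do. Extend $w|_{\Omega^\pm}$ to $w^\pm\in H^2(\mathbb R^2)$ with $\|w^\pm\|_{2,\mathbb R^2}\le C\|w\|_X$. The continuous function $q=w^+-w^-$ vanishes on $\Gamma$, and $w=w^-+\chi q$.

We work with the scale-invariant norm $\tn{v}_E=\|v\|_{L^\infty(E)}+|v|_{1,E}$ on continuous $H^1$ functions. On an element $K$ we have $\tn{\phi_i}_K\le C$, and hence
\begin{equation}\label{bounded}
\tn{\phi_iv}_K+\tn{\Ih v}_K\le C\tn{v}_K.
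\end{equation}
Let $E$ be an element or a closed disc of radius $2h$, and let $L$ be affine interpolation at the vertices of a shape-regular triangle in $E$ with diameter comparable to $h$. The Bramble--Hilbert lemma gives
\begin{equation}\label{BH}
\tn{v-Lv}_E\le Ch|v|_{2,E}.
\end{equation}

We claim that for each node there are a closed disc $B_i\supset\omega_i$ of radius $2h$ and a number $c_i$, zero unless the node is enriched, such that
\begin{equation}\label{local}
\tn{(1-\Ih)(w-c_i\tilde D)}_K\le Ch\big(\|w^+\|_{2,B_i}+\|w^-\|_{2,B_i}\big)\qquad\forall K\subset\omega_i.
\end{equation}
If the node is not enriched, then $w=w^+$ or $w=w^-$ on $K$, and \eqref{BH} applies. If it is enriched, choose
$$b_1\in\Gamma\cap\omega_i,\qquad b_2\in\Gamma\ \text{ with }|b_2-b_1|=h,\qquad b_3=b_1+h\,\mathbf n(b_1),$$
and center $B_i$ at $b_1$. Since $0=d(b_2)=\mathbf n(b_1)\cdot(b_2-b_1)+O(h^2)$, these points form an isosceles triangle with a nearly right angle at $b_1$. Let $L$ interpolate at them, and set
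$$c_i=q(b_3)/h,\qquad r=q-c_id.$$
Then $r$ vanishes on $\Gamma$ and at $b_3$, so $Lr=0$. Also $c_i=\mathbf n(b_1)\cdot\nabla Lq$, so \eqref{BH} gives $h|c_i|\le C|Lq|_{1,B_i}\le C\|q\|_{2,B_i}$. As $|d|_{2,B_i}\le Ch$, a second use of \eqref{BH} yields
$$\tn{r}_{B_i}\le Ch|r|_{2,B_i}\le Ch\big(|q|_{2,B_i}+h|c_i|\big)\le Ch\|q\|_{2,B_i}.$$
Now $w-c_i\tilde D=w^-+\chi r$. Because $r=0$ on $\Gamma$, the function $\chi r$ is continuous and in $H^1(K)$, with $\tn{\chi r}_K\le\tn{r}_{B_i}$. Applying \eqref{BH} to $w^-$ and \eqref{bounded} to $\chi r$ proves \eqref{local}.

Put $v_h=\Ih w+\sum_ic_i\phi_i(\tilde D-\Ih\tilde D)$. This lies in $V_h$, since $w$ vanishes at the boundary nodes and the enriched patches do not reach $\partial\Omega_h$. From $\sum_i\phi_i=1$ we get
$$w-v_h=\sum_i\phi_i\,(1-\Ih)(w-c_i\tilde D)\qquad\text{in }\Omega_h.$$
The discs $B_i$ have bounded overlap, so \eqref{bounded} and \eqref{local} give $|w-v_h|_{1,\Omega_h}\le Ch\|w\|_X$. If $\Omega_h\ne\Omega$, recall that the $L^2$ norm of $v\in H^1(\Omega)$ over a boundary strip of width $s$ is at most $Cs^{1/2}\|v\|_{1,\Omega}$. With $v=\nabla w^+$ and $s=Ch^2$, this gives the same bound on $\Omega\setminus\Omega_h$. Hence $\|w-R_hw\|_a\le\|w-v_h\|_a\le Ch\|w\|_X$.

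Finally, let $\rho=w-R_hw$ and $\sigma=A^{-1}\rho$. By the bound just proved and \eqref{reg},
\[\|\rho\|^2=a(\rho,\sigma-R_h\sigma)\le Ch^2\|w\|_X\|\rho\|.\qedhere\]
\end{proof}

\begin{rem}\label{neumann}
In \cite{ZZH}, where $\Omega_h=\Omega$, the elliptic projection is defined without a boundary condition: $R_h'w\in\mathbb S_h$ is such that $\rho=w-R_h'w$ is $a$-orthogonal to $\mathbb S_h$ and has mean zero. Lemma \ref{ritz} holds for $R_h'$ as well. Indeed, the construction gives $v_h\in\mathbb S_h$ with the same bound for every $w\in X$. In the last step, let $\sigma$ be the mean-zero solution of $a(\sigma,v)=(\rho,v)$ for all $v\in H^1(\Omega)$. Then $\|\sigma\|_X\le C\|\rho\|$ by the cutoff argument after \eqref{reg}, using the $H^2$ regularity of the Neumann Laplacian on convex domains \cite[Theorem 3.2.1.3]{Grisvard}.
\end{rem}

\subsection{The fully discrete problem}

Let $\Delta t=T/M$, $t_n=n\Delta t$ and $I_n=(t_{n-1},t_n]$. Fix a starting value $Y_h^0\in L^2(\Omega)$; in \cite{ZZH} it is the elliptic projection of $y_0$. The discrete state $Y_h(u)$ equals $Y_h^n\in V_h$ on $I_n$, where for $n=1,\dots,M$
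\begin{equation}\label{dstate}
(Y_h^n-Y_h^{n-1},v)+\Delta t\,a(Y_h^n,v)=\int_{I_n}\big[(f,v)+\langle g+u,v\rangle_\Gamma\big]dt\qquad\forall v\in V_h.
\end{equation}
The discrete control problem is to minimize $J(Y_h(u),u)$ over $u\in U_{ad}$.

The discrete counterpart $Z=\Lambda_h\psi$ of \eqref{back} equals $Z^{n-1}\in V_h$ on $I_n$, where $Z^M=0$ and
\begin{equation}\label{dback}
(Z^{n-1}-Z^n,v)+\Delta t\,a(Z^{n-1},v)=\int_{I_n}(\psi,v)\,dt\qquad\forall v\in V_h.
\end{equation}
Define $A_h:V_h\to V_h$ and $G_h:L^2(\Omega)\to V_h$ by
$$(A_hw,v)=a(w,v),\qquad a(G_h\rho,v)=(\rho,v)\qquad\forall v\in V_h.$$
A symmetric positive semidefinite form $b$ satisfies $2b(x-x',x)\ge b(x,x)-b(x',x')$. Therefore
\begin{equation}\label{tele}
\sum_{n=1}^Mb(x^{n-1}-x^n,x^{n-1})\ge\tfrac12b(x^0,x^0)\ge0\qquad\text{if }x^M=0.
\end{equation}

\begin{lem}
Let $u\in L^2(\Sigma)$, $\psi\in L^2(Q)$ and $Z=\Lambda_h\psi$. Then
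\begin{gather}
\|Z^0\|+\|Z\|_Q+\|A_hZ\|_Q\le C\|\psi\|_Q,\label{dstab}\\
(Y_h(u)-R_hy_0,\psi)_Q=\ell_u(Z)+(Y_h^0-R_hy_0,Z^0).\label{dtransp}
\end{gather}
\end{lem}

\begin{proof}
Take $v=A_hZ^{n-1}$ in \eqref{dback}, sum over $n$, and use \eqref{tele} with $b=a$:
$$\tfrac12\|Z^0\|_a^2+\|A_hZ\|_Q^2\le\|\psi\|_Q\|A_hZ\|_Q.$$
This gives \eqref{dstab}, because Poincar\'e's inequality implies $\|v\|\le C\|v\|_a$ and $\|v\|\le C\|A_hv\|$ on $V_h$.

Put $W^n=Y_h^n-R_hy_0$, which lies in $V_h$ for $n\ge1$. Taking $v=Z^{n-1}$ in \eqref{dstate} and using $a(R_hy_0,v)=a(y_0,v)$, then taking $v=W^n$ in \eqref{dback}, we find
\begin{align*}
\ell_u(Z)&=\sum_{n=1}^M\big[(W^n-W^{n-1},Z^{n-1})+\Delta t\,a(W^n,Z^{n-1})\big],\\
(Y_h(u)-R_hy_0,\psi)_Q&=\sum_{n=1}^M\big[(W^n,Z^{n-1}-Z^n)+\Delta t\,a(W^n,Z^{n-1})\big].
\end{align*}
The second sum minus the first telescopes to $(W^0,Z^0)$.
\end{proof}

As in Section 2, the discrete problem has a unique solution $U_h$, and \eqref{dtransp} gives its optimality system
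\begin{equation}\label{dopt}
Y_h=Y_h(U_h),\qquad P_h=\Lambda_h(Y_h-y_d),\qquad\langle\alpha U_h+P_h,v-U_h\rangle_\Sigma\ge0\quad\forall v\in U_{ad}.
\end{equation}

\section{Error analysis}

Set $\delta=h^2+\Delta t$. No relation between $h$ and $\Delta t$ is assumed. Since $h\le\operatorname{diam}\Omega$ and $\Delta t\le T$, we have $\delta\le C\delta^{3/4}$.

\begin{thm}\label{operator}
For every $\psi\in L^2(Q)$,
$$\|(\Lambda-\Lambda_h)\psi\|_Q\le C\delta\,\|\psi\|_Q,\qquad\|(\Lambda-\Lambda_h)\psi\|_\Sigma\le C\delta^{3/4}\|\psi\|_Q.$$
\end{thm}

\begin{proof}
Let $z=\Lambda\psi$ and $Z=\Lambda_h\psi$, and let $\tilde z=z(t_{n-1})$ on $I_n$. Then $\|z-\tilde z\|_Q\le\Delta t\|z_t\|_Q$. Together with Lemma \ref{ritz}, \eqref{reg} and \eqref{stab}, this gives
\begin{equation}\label{two}
\|z-R_hz\|_Q+\|z-\tilde z\|_Q\le C\delta\|\psi\|_Q.
\end{equation}
Put $e^n=z(t_n)-Z^n$, so that $e^M=0$. Integrate \eqref{back} over $I_n$ and subtract \eqref{dback}:
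$$(e^{n-1}-e^n,v)+\int_{I_n}a(R_hz-Z,v)\,dt=0\qquad\forall v\in V_h.$$
Take $v=G_he^{n-1}$ and sum over $n$. The first terms have a nonnegative sum, by \eqref{tele} for the form $b(\rho,\sigma)=(\rho,G_h\sigma)=a(G_h\rho,G_h\sigma)$. The integrand becomes $(R_hz-Z,e^{n-1})$, and $e^{n-1}=\tilde z-Z$ on $I_n$. Thus
$$(R_hz-Z,\tilde z-Z)_Q\le0,\qquad\text{that is,}\qquad\|R_hz-Z\|_Q^2\le(R_hz-Z,R_hz-\tilde z)_Q.$$
So $\|R_hz-Z\|_Q\le\|R_hz-\tilde z\|_Q$, and \eqref{two} yields
\begin{equation}\label{L2}
\|R_hz-Z\|_Q+\|z-Z\|_Q\le C\delta\|\psi\|_Q.
\end{equation}
This contains the first assertion. Next, the definitions of $A$, $A_h$ and $R_h$ give
$$\int_0^T\|z-Z\|_a^2\,dt=(Az,z-Z)_Q-(A_hZ,R_hz-Z)_Q,$$
which is at most $C\delta\|\psi\|_Q^2$ by \eqref{stab}, \eqref{dstab} and \eqref{L2}. Now \eqref{trace} and the Cauchy--Schwarz inequality in time show that $\|z-Z\|_\Sigma^2\le C\delta\cdot\delta^{1/2}\|\psi\|_Q^2$.
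\end{proof}

\begin{thm}\label{main}
Let $\Omega$, $\Gamma$, $\beta$, $\alpha$ and $U_{ad}$ be as in Section 1, and the meshes as in Section 3.1. Assume $f,y_d\in L^2(Q)$, $g\in L^2(\Sigma)$ and $y_0\in X\cap V$. Then the solutions of \eqref{opt} and \eqref{dopt} satisfy
$$\sqrt\alpha\,\|\ou-U_h\|_\Sigma+\|\oy-Y_h\|_Q+\|\op-P_h\|_Q\le C\big(h^{3/2}+\Delta t^{3/4}+\|y_0-Y_h^0\|\big),$$
with $C$ independent of $h$, $\Delta t$ and $Y_h^0$. In particular, if $Y_h^0=R_hy_0$, or if $\Omega_h=\Omega$ and $Y_h^0=R_h'y_0$, then the left side is at most $C(h^{3/2}+\Delta t^{3/4})$, and so is bounded by \eqref{rate}.
\end{thm}

\begin{proof}
Write $\varepsilon=\delta^{3/4}+\|y_0-Y_h^0\|$ and
$$\xi=\ou-U_h,\qquad\psi=\oy-Y_h,\qquad Z=\Lambda_h\psi,\qquad\eta=(\Lambda-\Lambda_h)(\oy-y_d),$$
so that $\op-P_h=\eta+Z$. Take $v=U_h$ in \eqref{opt} and $v=\ou$ in \eqref{dopt}, and add:
\begin{equation}\label{first}
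\alpha\|\xi\|_\Sigma^2\le-\langle\xi,Z\rangle_\Sigma-\langle\xi,\eta\rangle_\Sigma.
\end{equation}
Subtract \eqref{dtransp} for $u=U_h$ from \eqref{transp} for $u=\ou$. Since $\ell_{U_h}(Z)=\ell_{\ou}(Z)-\langle\xi,Z\rangle_\Sigma$, the result is
\begin{equation}\label{second}
\|\psi\|_Q^2=\langle\xi,Z\rangle_\Sigma+\ell_{\ou}\big((\Lambda-\Lambda_h)\psi\big)+(y_0-R_hy_0,\psi)_Q-(Y_h^0-R_hy_0,Z^0).
\end{equation}
When \eqref{first} and \eqref{second} are added, $\langle\xi,Z\rangle_\Sigma$ cancels. By Theorem \ref{operator} and \eqref{ell},
$$\|\eta\|_Q+\|\eta\|_\Sigma\le C\varepsilon,\qquad\big|\ell_{\ou}\big((\Lambda-\Lambda_h)\psi\big)\big|\le C\varepsilon\|\psi\|_Q.$$
By Lemma \ref{ritz} and \eqref{dstab}, the last two terms of \eqref{second} are also bounded by $C\varepsilon\|\psi\|_Q$. Hence
$$\alpha\|\xi\|_\Sigma^2+\|\psi\|_Q^2\le C\varepsilon\big(\|\xi\|_\Sigma+\|\psi\|_Q\big),$$
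and so $\sqrt\alpha\,\|\xi\|_\Sigma+\|\psi\|_Q\le C\varepsilon$. Using \eqref{dstab} once more, $\|\op-P_h\|_Q\le\|\eta\|_Q+C\|\psi\|_Q\le C\varepsilon$. This proves the first assertion, as $\delta^{3/4}\le h^{3/2}+\Delta t^{3/4}$. For the two elliptic projections, Lemma \ref{ritz} and Remark \ref{neumann} give $\|y_0-Y_h^0\|\le Ch^2\|y_0\|_X$.
\end{proof}

\section{Conclusion}

The estimate of \cite[Theorem 4.3]{ZZH} follows from a single bound for $\Lambda-\Lambda_h$, applied to the two sources $\oy-y_d$ and $\oy-Y_h$. The enrichment enters only through Lemma \ref{ritz}, which needs just piecewise $H^2$ regularity. For the domains and meshes considered here, the order $h^{3/2}+\Delta t^{3/4}$ therefore holds for square integrable data and a piecewise $H^2$ initial state in $H_0^1(\Omega)$, with no further assumption on the optimal solution.

\end{document}
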